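# Partial Decode-and-Forward Achieves the Capacity of the Gaussian MIMO Relay Channel on a Ball of Noise Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The rate of partial decode-and-forward (PDF) in the Gaussian multiple-input multiple-output (MIMO) relay channel does not depend on how the noise at the relay is correlated with the noise at the destination, but the capacity does. In this paper, we ask for which correlations the two coincide. For generic channel matrices, we first show that the PDF rate is the minimum of the capacity over all correlations. We then prove that this minimum is flat. The capacity equals the PDF rate up to hyperbolic distance $\operatorname{arcosh}(\mu^{-1/2})$ from a worst-case correlation, where $\mu$ is a Lagrangian multiplier of the PDF rate maximization. This includes correlations for which the cut-set bound is strictly larger. We give the distance in closed form and show that the radius cannot be improved for any $\mu$. For out-of-band relays with a full-rank innovation covariance matrix, the condition is also necessary up to an explicit factor. The converse rests on an entropy inequality that compares two Gaussian channels.

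**Index Terms**—Gaussian relay channel, MIMO, partial decode-and-forward, correlated noise, worst-case noise, reverse hypercontractivity, generalized eigenvalue decomposition.

## I. Introduction

A relay and the destination it serves often hear the same interferers, so that their noise vectors are correlated. With or without such a correlation, the capacity of the Gaussian relay channel is unknown in general. The classical upper bound is the cut-set bound (CSB), and the classical lower bounds are due to decode-and-forward (DF), compress-and-forward, and partial decode-and-forward (PDF) [2], [3, Ch. 16].

With multiple antennas and independent noise, PDF operates within a constant gap of the capacity [5], and its optimal inputs are Gaussian [4]. Hellings, Gest, Wiegart, and Utschick [1] made its rate computable. They obtained a convex problem in the so-called innovation covariance matrix and, building on [6], solved the remaining inner problem by a generalized eigenvalue decomposition. They left open whether the scheme or the bound is responsible for the gap that they observed between PDF and the CSB.

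The PDF rate depends only on the two marginal noise distributions. It is thus a single number that lies below the capacity for every noise correlation, and we ask where it touches the capacity. The published answers that we know of all rely on the CSB being tight, as it is for degraded and reversely degraded channels [2] and for orthogonal sender components [7]. With single antennas, degradedness singles out one correlation coefficient [8].

Upper bounds below the CSB were derived in [9]–[12]. The closest work is that of El Gamal, Gohari, and Nair [12]. They proved that their bound is strictly below the CSB in the single-antenna channel with independent noise, but not that it meets an achievable rate there.

In this work, we answer the question in terms of two numbers. The first is the multiplier $\mu\in[0,1]$ that balances the two rate constraints of PDF. The second is a quantity $\theta\ge1$, which measures how far the actual correlation is from the worst case and is computed from the generalized eigenvectors of [1]. We obtain three results.

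1. The PDF rate is the capacity under the worst-case correlation (Theorem 1).
2. PDF achieves the capacity whenever $\mu\theta\le1$ (Theorem 2).
3. Let $\mu>0$, and let the optimal innovation covariance matrix have full rank. Then the CSB exceeds the PDF rate as soon as $\theta>1$. If the optimal strategy does not transmit coherently, the capacity also exceeds the PDF rate once $\mu\theta$ passes an explicit threshold (Theorem 3). This threshold can be arbitrarily close to one.

The first result transfers the worst-case noise argument for broadcast channels [13], [14] to relaying. The proof of the second starts from the auxiliary random variable and the two rate bounds of [12]. We evaluate these bounds with an inequality that extends a case of Borell's reverse hypercontractivity [15], a tool that was introduced to relay channels in [10].

Section II states the model and the results that we need from [1]. The worst-case correlation is derived in Section III. Sections IV and V treat the optimality and the suboptimality of PDF, and Section VI contains two examples in closed form.

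*Notation:* Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the positive-semidefinite order. We write $h$ for differential entropy and $\mathrm I$ for mutual information. Moreover, $y_i^n=(y_i,\dots,y_n)$ and $y^n=y_1^n$. Complex Gaussian vectors are circularly symmetric.

## II. System Model and Problem Formulation

The source, the relay, and the destination have $N_S$, $N_R$, and $N_D$ antennas, and

$$
y_R=H_{RS}x_S+\eta_R,\qquad y_D=H_{DS}x_S+H_{DR}x_R+\eta_D \tag{1}
$$

with $H_{DR}\neq0$. The noise $(\eta_D,\eta_R)$ is i.i.d. over time and Gaussian with covariance matrix

$$
K_Q=\begin{bmatrix}I&Q\\Q^H&I\end{bmatrix},\qquad Q\in\mathcal B=\{Q\in\mathbb C^{N_D\times N_R}:\|Q\|<1\}. \tag{2}
$$

The input $x_{S,i}$ is a function of the message $m$, and $x_{R,i}$ is a function of $y_R^{i-1}$. The expected transmit powers, averaged over the block, are limited by $P_S,P_R>0$. The capacity is denoted by $R_{\rm cap}(Q)$. The model of [1] is the case $Q=0$.

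Let $G_D=H_{DS}^HH_{DS}$, $G_R=H_{RS}^HH_{RS}$, and $\Delta=G_D-G_R$. We discard all source directions that neither receiver hears, and we then assume that $\Delta$ is nonsingular. This holds for almost all channel matrices.

In the PDF scheme, $x_S$ consists of a part $z$ that is coherent with $x_R$ and of an innovation with covariance matrix $C$. Let $R$ be the joint covariance matrix of $(z,x_R)$. Let $\mathcal P_\varepsilon$ be the set of pairs $C\succeq\varepsilon I$, $R\succeq0$ with $\operatorname{tr}C+\operatorname{tr}R_{11}\le P_S$ and $\operatorname{tr}R_{22}\le P_R$. For every $Q$, the PDF rate is [1], [4]

$$
R_{\rm PDF}=\max_{(C,R)\in\mathcal P_0}\min\{R_A^\star(C),R_B(C,R)\}, \tag{3}
$$

where, with $H=[H_{DS}\;\,H_{DR}]$,

$$
R_A^\star(C)=\max_{0\preceq C_v\preceq C}\log\frac{\det(I+G_DC_v)\det(I+G_RC)}{\det(I+G_RC_v)}, \tag{4}
$$

$$
R_B(C,R)=\log\det(I+H_{DS}CH_{DS}^H+HRH^H). \tag{5}
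$$

For $C\succ0$, choose $F$ and $\Lambda=\operatorname{diag}\{\lambda_i\}$ such that

$$
F^H(I+C^{1/2}G_RC^{1/2})F=I,\qquad F^H(I+C^{1/2}G_DC^{1/2})F=\Lambda. \tag{6}
$$

Let $F_1,\Lambda_1$ belong to the $\lambda_i>1$, and let $F_2,\Lambda_2$ belong to the others. By [1, Theorems 1 and 2], $R_A^\star$ is concave for $C\succ0$, and

$$
R_A^\star(C)=\log\det(I+G_RC)+\sum_i\log\max\{\lambda_i,1\}, \tag{7}
$$

which is attained by $C_v=C^{1/2}F_1F_1^+C^{1/2}$. Writing $C_v=C^{1/2}\Pi C^{1/2}$ with $0\preceq\Pi\preceq I$ shows that $R_A^\star$ is continuous, and hence concave, for all $C\succeq0$. The enhancement argument of [1] gives

$$
R_A^\star(C)\le\log\det(I+GC)\quad\text{whenever } G\succeq G_D \text{ and } G\succeq G_R, \tag{8}
$$

because the objective in (4) is nondecreasing in both $G_D$ and $G_R$.

By the minimax theorem, there is a $\mu\in[0,1]$ such that

$$
R_{\rm PDF}=\max_{\mathcal P_0}L,\qquad L=\mu R_A^\star+(1-\mu)R_B. \tag{9}
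$$

We call any such number a *multiplier*. From now on, $\mu$ is the smallest one, and $(C^\star,R^\star)$ is an optimizer of (3). This point also maximizes $L$.

Let $\bar H$ be obtained by stacking $H_{DS}$ on top of $H_{RS}$, and let $G_Q=\bar H^HK_Q^{-1}\bar H$. The CSB is

$$
R_{\rm CSB}(Q)=\max_{\mathcal P_0}\min\{\log\det(I+G_QC),R_B(C,R)\}. \tag{10}
$$

The two block inversion formulas for $K_Q$ yield

$$
G_Q=G_R+\tilde H_D^H\tilde H_D=G_D+\tilde H_R^H\tilde H_R, \tag{11}
$$

where

$$
\begin{aligned}
\tilde H_D&=(I-QQ^H)^{-1/2}(H_{DS}-QH_{RS}),\\
\tilde H_R&=(I-Q^HQ)^{-1/2}(H_{RS}-Q^HH_{DS}).
\end{aligned} \tag{12}
$$

We have $R_{\rm PDF}\le R_{\rm cap}(Q)\le R_{\rm CSB}(Q)$, and our aim is to find the $Q$ for which the first inequality is tight.

## III. Worst-Case Noise Correlation

A *splitting* is a decomposition $\mathbb C^{N_S}=\mathcal V\oplus\mathcal W$ such that $\Delta$ is positive definite on $\mathcal V$, negative definite on $\mathcal W$, and $v^H\Delta w=0$ for all $v\in\mathcal V$, $w\in\mathcal W$. Its *enhanced matrix* $\bar G$ is defined by $\bar Gv=G_Dv$ and $\bar Gw=G_Rw$. This matrix is Hermitian and satisfies $\bar G\succeq G_D$ and $\bar G\succeq G_R$.

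Every $C\succ0$ induces a splitting. Indeed, $B=C^{1/2}F$ satisfies $B^H\Delta B=\Lambda-I$, so that we can take the ranges of $B_1=C^{1/2}F_1$ and $B_2=C^{1/2}F_2$. The first subspace carries the directly transmitted streams, and the second carries those decoded by the relay. In this case, $\bar G$ is the enhanced channel of [1]. Since $F^H(I+C^{1/2}\bar GC^{1/2})F=\operatorname{diag}\{\max\{\lambda_i,1\}\}$, it achieves equality in (8) at $C$.

We call a splitting *optimal* if

$$
R_{\rm PDF}=\max_{\mathcal P_0}\bar L,\qquad \bar L=\mu\log\det(I+\bar GC)+(1-\mu)R_B(C,R). \tag{13}
$$

As $\bar L\ge L$ by (8), only "$\ge$" needs to be verified in the first equation.

**Proposition 1.** *An optimal splitting exists. If $C^\star\succ0$, the splitting induced by $C^\star$ is optimal.*

*Proof.* Fix $C\succ0$ and its splitting. Near $C$, the function $R_A^\star(C')$ lies between two smooth functions that agree at $C$. The upper one is $\log\det(I+\bar GC')$, and the lower one is the objective of (4) at $C_v=C'^{1/2}F_1F_1^+C'^{1/2}$. Thus, $L$ and $\bar L$ have the same value and gradient at $(C,R)$. If this point maximizes $L$ over $\mathcal P_\varepsilon$, it therefore also maximizes the concave function $\bar L$ over $\mathcal P_\varepsilon$. Setting $\varepsilon=0$ proves the second claim.

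If $\mu=0$, every splitting is optimal. Otherwise, apply the argument to a maximizer of $L$ over $\mathcal P_\varepsilon$ for small $\varepsilon>0$. This yields splittings with $\max_{\mathcal P_\varepsilon}\bar L\le R_{\rm PDF}$. Inserting $(P_SI/N_S,0)$ shows that their enhanced matrices are bounded. Along a sequence $\varepsilon\to0$, these matrices and both subspaces converge.

A vector in both limiting subspaces lies in $\ker\Delta=\{0\}$, so that the subspaces are complementary. They remain $\Delta$-orthogonal, and $\Delta$ is semidefinite on each of them. As $\Delta$ is nonsingular, it is definite on each of them, i.e., the limit is a splitting. It satisfies (13) because $\bigcup_{\varepsilon>0}\mathcal P_\varepsilon$ is dense in $\mathcal P_0$. ∎

We next realize the enhanced matrix by a noise correlation. For a given splitting, let $\mathcal M=\{Q_\star\in\mathcal B:G_{Q_\star}=\bar G\}$. To compare two correlations, we use

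$$
\vartheta(Q,Q_\star)=\big\|(I-Q^HQ)^{-1/2}(I-Q^HQ_\star)(I-Q_\star^HQ_\star)^{-1/2}\big\|^2. \tag{14}
$$

This equals $\cosh^2d$, where $d$ is the hyperbolic (Kobayashi) distance on $\mathcal B$, but the proofs only use (14). We also define

$$
\theta_1(Q)=\max_{0\ne v\in\mathcal V}\frac{v^H(G_Q-G_R)v}{v^H(G_D-G_R)v},\qquad
\theta_2(Q)=\max_{0\ne w\in\mathcal W}\frac{w^H(G_Q-G_D)w}{w^H(G_R-G_D)w}, \tag{15}
$$

where an empty maximum is one, and $\theta(Q)=\max\{\theta_1(Q),\theta_2(Q)\}\ge1$. The following proposition is proved in Appendix A.

**Proposition 2.** *For every splitting, $\mathcal M$ is nonempty, and $\min_{Q_\star\in\mathcal M}\vartheta(Q,Q_\star)=\theta(Q)$ for all $Q\in\mathcal B$.*

**Theorem 1.** *It holds that $R_{\rm PDF}=\min_{Q\in\mathcal B}R_{\rm cap}(Q)=\min_{Q\in\mathcal B}R_{\rm CSB}(Q)$.*

*Proof.* Take an optimal splitting and $Q_\star\in\mathcal M$. The minimum in (10) is at most $\bar L$, so that $R_{\rm CSB}(Q_\star)\le R_{\rm PDF}$. ∎

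*Remark 1.* For singular $\Delta$, Theorem 1 holds with infima. Multiplying $H_{RS}$ by $1+\epsilon$ makes $\Delta$ nonsingular for small $\epsilon>0$. The modified channel with correlation $Q_\star$ becomes the original one with correlation $Q_\star/(1+\epsilon)$ if $y_R$ is scaled and noise is added. This cannot increase the CSB, and (3) is continuous in $\epsilon$.

## IV. Optimality of Partial Decode-and-Forward

In a broadcast channel, the actual noise correlation can be replaced by the worst one at no cost. In a relay channel, this fails because the relay can forward information about its noise. The next lemma bounds the cost of the replacement by a multiple of that information.

For a function $f$ on $\mathbb C^{N_R}$, let

$$
(T_Qf)(b)=\operatorname E[f(\eta_R)\mid\eta_D=b]\quad\text{under the correlation }Q. \tag{16}
$$

We write $\langle f\rangle$ for the mean of $f$ under the standard Gaussian distribution.

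**Lemma 1.** *Let $Q,Q_\star\in\mathcal B$ and $\varphi,\psi\ge0$ with $\langle\varphi\rangle=1$. If the four means below converge absolutely, then*

$$
\langle\varphi\log\psi\rangle-\langle T_Q\varphi\,\log T_{Q_\star}\psi\rangle
\le\vartheta(Q,Q_\star)\big(\langle\varphi\log\varphi\rangle-\langle T_Q\varphi\,\log T_Q\varphi\rangle\big). \tag{17}
$$

The proof is given in Appendix B. For $Q=0$, the lemma is an entropic form of reverse hypercontractivity [15]. For $Q_\star=0$ and $\psi=\varphi$, it is the Gaussian strong data processing inequality.

**Proposition 3.** *Consider a splitting and a matrix $\tilde C\succeq0$ with*

$$
\log\det(I+\bar G\tilde C)=R_A^\star(\tilde C). \tag{18}
$$

*Let $\hat R_A(C)$ be the tangent of $\log\det(I+\bar GC)$ at $\tilde C$. Then, for $0\le\nu\le1/\theta(Q)$,*

$$
R_{\rm cap}(Q)\le\max_{\mathcal P_0}\big[\nu\hat R_A(C)+(1-\nu)R_B(C,R)\big]. \tag{19}
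$$

*Proof. Expansion:* Consider a code of length $n$. As in [12], let $U_i=(y_R^{i-1},y_{D,i+1}^n)$. All entropies below are finite, since the powers are finite and $K_Q\succ0$. Telescoping the entropies $h(y_R^i,y_{D,i+1}^n)$ gives

$$
h(y_D^n)=h(y_R^n)+\sum_i\big[h(y_{D,i}|U_i)-h(y_{R,i}|U_i)\big]. \tag{20}
$$

The same identity holds conditioned on $m$. As $(m,U_i)$ determines both inputs at time $i$, it then reads

$$
h(y_D^n|m)=nh(\eta_D)+\sum_i\delta_i,\qquad
\delta_i=\mathrm I(m,U_i;\eta_{R,i})-\mathrm I(m,U_i;\eta_{D,i}). \tag{21}
$$

The pair $(m,U_i)$ is a function of $(m,\eta_R^n,\eta_{D,i+1}^n)$. Hence, $(m,U_i)-\eta_{R,i}-\eta_{D,i}$ is a Markov chain, and $\delta_i\ge0$.

Let $z_i$ be the linear least-squares estimate of $x_{S,i}$ from $x_{R,i}$, and let $x_i=x_{S,i}-z_i$. Let $C_i$ and $R_i$ be the second-moment matrices of $x_i$ and of $(z_i,x_{R,i})$. The time average of $(C_i,R_i)$ lies in $\mathcal P_0$. The Gaussian bound on $h(y_D^n)$ and (21) give

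$$
\mathrm I(m;y_D^n)\le\sum_i\big[R_B(C_i,R_i)-\delta_i\big]. \tag{22}
$$

*Change of the correlation:* Choose $Q_\star\in\mathcal M$ with $\vartheta(Q,Q_\star)=\theta(Q)$, and let $\Sigma=K_{Q_\star}+\bar H\tilde C\bar H^H$. By (8), (11), and (18), $Q_\star$ minimizes

$$
\log\det(I+G_{Q'}\tilde C)=\log\det(K_{Q'}+\bar H\tilde C\bar H^H)-\log\det K_{Q'}
$$

over $Q'$ in the open set $\mathcal B$. Setting the derivative to zero shows that $\Sigma^{-1}$ and $K_{Q_\star}^{-1}$ have the same off-diagonal blocks.

Let $k$ and $\ell$ be the Gaussian densities with covariance matrices $\Sigma$ and $K_{Q_\star}$. We use the same letters for their marginal and conditional densities. Because the off-diagonal blocks agree, there are real quadratic functions $\alpha,\beta$ such that

$$
k(H_{DS}x+b_1\mid H_{RS}x+b_2)=\ell(b_2|b_1)\,e^{\alpha(x,b_1)+\beta(x,b_2)}. \tag{23}
$$

We now fix $i$ and drop the time index. Let $y_1=H_{DS}x+\eta_D$ and $y_2=H_{RS}x+\eta_R$, which differ from $y_D$ and $y_R$ by functions of $U$. With the conditional density $p$ of $y_2$ given $U$, define

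$$
r(y_1|U)=\int k(y_1|y)\,p(y|U)\,dy,\qquad \psi(b)=p(H_{RS}x+b\,|\,U)\,e^{\beta(x,b)}.
$$

Due to (23), we have $r(y_1|U)=e^{\alpha(x,\eta_D)}(T_{Q_\star}\psi)(\eta_D)$.

Given $(m,U)$, let $\varphi$ be the density of $\eta_R$ relative to the standard Gaussian distribution. By the Markov chain, the corresponding density of $\eta_D$ is $T_Q\varphi$. We apply Lemma 1 for each value of $(m,U)$ and take the average. The required integrability follows from the finite entropies and second moments. In particular, $\log r$ is bounded above by a constant and, by Jensen's inequality, below by an integrable function. Using $h(y_1|U)\le-\operatorname E\log r(y_1|U)$, we obtain

$$
h(y_1|U)-h(y_2|U)\le\theta(Q)\,\delta-\operatorname E[\alpha(x,\eta_D)+\beta(x,\eta_R)]. \tag{24}
$$

As $x$ is independent of the current noise, the last expectation does not depend on the noise correlation. We evaluate it under $Q_\star$, denoted by $\operatorname E_\star$, and use (23). Adding $h(y_2)\le-\operatorname E\log k(y_2)$ and subtracting $h(\eta_D)$ yields

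$$
\begin{aligned}
&h(y_2)+h(y_1|U)-h(y_2|U)-h(\eta_D)\\
&\quad\le\theta(Q)\,\delta+\operatorname E_\star\log\frac{\ell(\eta_D,\eta_R)}{k(y_1,y_2)}\\
&\quad=\theta(Q)\,\delta+\log\frac{\det\Sigma}{\det K_{Q_\star}}+\operatorname{tr}\big[\bar H^H\Sigma^{-1}\bar H(C-\tilde C)\big]\\
&\quad=\theta(Q)\,\delta+\hat R_A(C).
\end{aligned} \tag{25}
$$

*Combination:* Since $z_i$ is a function of $y_R^{i-1}$, we have $h(y_R^n)\le\sum_ih(y_{2,i})$. Thus, (20), (21), and (25) imply

$$
\mathrm I(m;y_D^n)\le\sum_i\big[\hat R_A(C_i)+(\theta(Q)-1)\delta_i\big]. \tag{26}
$$

We add $\nu$ times (26) and $1-\nu$ times (22). The coefficient of $\delta_i$ becomes $\nu\theta(Q)-1\le0$, so that these terms can be dropped. Concavity of $R_B$ and Fano's inequality then give (19). ∎

*Remark 2.* For $\tilde C\succ0$ and its induced splitting, $\hat R_A$ is the linear approximation used by the cutting plane method of [1]. Each iterate of that method therefore provides an upper bound on the capacity itself.

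**Theorem 2.** *Let $\theta$ be computed from an optimal splitting. If*

$$
\mu\,\theta(Q)\le1, \tag{27}
$$

*then $R_{\rm cap}(Q)=R_{\rm PDF}$.*

*Proof.* If $\mu=0$, then $R_{\rm CSB}(Q)\le\max R_B=R_{\rm PDF}$. Let $\mu>0$. We have

$$
R_{\rm PDF}=L(C^\star,R^\star)\le\bar L(C^\star,R^\star)\le R_{\rm PDF}.
$$

Hence, $\tilde C=C^\star$ satisfies (18), and $(C^\star,R^\star)$ maximizes $\bar L$. The concave function $\mu\hat R_A+(1-\mu)R_B$ has the same value and gradient as $\bar L$ at this point, so that its maximum is $R_{\rm PDF}$ as well. The claim follows from Proposition 3 with $\nu=\mu$. ∎

By Proposition 2, condition (27) describes the union of the closed balls of radius $\operatorname{arcosh}(\mu^{-1/2})$ around the worst-case correlations in $\mathcal M$.

*Remark 3.* For independent noise, $G_Q=G_D+G_R$, and (27) becomes

$$
\|H_{RS}v\|^2\le(1-\mu)\|H_{DS}v\|^2,\qquad \|H_{DS}w\|^2\le(1-\mu)\|H_{RS}w\|^2
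$$

for all $v\in\mathcal V$ and $w\in\mathcal W$. In words, each stream has to be stronger by the factor $1/(1-\mu)$ at the node that decodes it first.

## V. Suboptimality of Partial Decode-and-Forward

In this section, let $\mu>0$ and $C^\star\succ0$. We use the splitting and the generalized eigenvalues of $C^\star$, and we define

$$
\gamma=\min_i\big(1-\min\{\lambda_i,\lambda_i^{-1}\}\big)\in(0,1),\qquad c(\mu)=(1-\mu)^{-(1-\mu)/\mu}\in[1,e),
$$

with $c(1)=1$. If $\mathcal V\ne\{0\}$, let $\lambda_+$ be the smallest $\lambda_i$ above one.

We call the optimizer *noncoherent* if $R^\star_{11}=0$. This is always the case for $\mu=1$, since maximizing $R_A^\star$ then takes all the source power. It can also be assumed for an out-of-band relay, i.e., if $H_{DS}^HH_{DR}=0$. In that case, replacing $(C,R)$ by $(C+R_{11},\operatorname{diag}\{0,R_{22}\})$ decreases neither $R_A^\star$ nor, by Fischer's inequality, $R_B$.

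**Theorem 3.** *Let $\mu>0$ and $C^\star\succ0$. If $\theta(Q)>1$, then $R_{\rm CSB}(Q)>R_{\rm PDF}$. If the optimizer is noncoherent, then $R_{\rm cap}(Q)>R_{\rm PDF}$ whenever*

$$
\mu\theta(Q)>1+\frac{c(\mu)-1}{\gamma}\qquad\text{or}\qquad \mu\theta_1(Q)>1+\frac{1-\mu}{\lambda_+-1}. \tag{28}
$$

*Proof. Time sharing:* Suppose that $g>0$ and $\delta\ge0$ satisfy $\mu g>(1-\mu)\delta$. We claim that some convex combination of

$$
\big(R_A^\star(C^\star)+g,\;R_B(C^\star,R^\star)-\delta\big) \tag{29}
$$

and finitely many pairs $(R_A^\star(C),R_B(C,R))$ with $(C,R)\in\mathcal P_0$ exceeds $R_{\rm PDF}$ in both coordinates. Otherwise, a separating line yields weights $(\mu',1-\mu')$ under which none of these pairs exceeds $R_{\rm PDF}$. Then $\mu'$ is a multiplier, so that $\mu'\ge\mu$. But the weighted value of (29) is $R_{\rm PDF}+\mu'g-(1-\mu')\delta>R_{\rm PDF}$, which is a contradiction.

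*Gain from an additional observation:* For a unit vector $u$ and $\sigma\in(0,1]$, let $g$ be the increase of $R_A^\star(C^\star)$ when $G_D$ is replaced by

$$
G_D'=G_D+\sigma\tilde H_R^Huu^H\tilde H_R .
$$

The new generalized eigenvalues are the eigenvalues of $\Lambda+\sigma ss^H$ with $s=B^H\tilde H_R^Hu$. By (7) and eigenvalue interlacing, $e^g\det\Lambda_1$ is at least the determinant of any compression of this matrix to a subspace.

Suppose that $\theta_1>1$ is attained by $v=B_1f$, and choose $u$ along $\tilde H_Rv$. By (11), the first block $s_1$ of $s$ satisfies

$$
|f^Hs_1|^2=(\theta_1-1)f^H(\Lambda_1-I)f\ge(\theta_1-1)(1-\lambda_+^{-1})f^H\Lambda_1f .
$$

Compressing to the first block and using the Cauchy–Schwarz inequality gives

$$
e^g\ge1+\sigma s_1^H\Lambda_1^{-1}s_1\ge1+\sigma(1-\lambda_+^{-1})(\theta_1-1). \tag{30}
$$

Suppose instead that $\theta_2$ is attained by $w=B_2f$ with $\|f\|=1$, and choose $u$ along $\tilde H_Rw$. With $\tau=f^H(I-\Lambda_2)f\in[\gamma,1)$, we have $|f^Hs_2|^2=\theta_2\tau$. Compressing to the first block together with the direction $f$ gives $e^g\ge1-\tau+\sigma\theta_2\tau$.

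Thus, whichever of $\theta_1,\theta_2$ equals $\theta>1$, we can achieve

$$
e^g\ge1+\gamma(\sigma\theta-1)\qquad\text{for }\sigma\ge1/\theta. \tag{31}
$$

*Cut-set bound:* Take $\sigma=1$, so that $g>0$. Since $G_Q\succeq G_D'$ and $G_Q\succeq G_R$, inequality (8) shows that $\log\det(I+G_QC^\star)\ge R_A^\star(C^\star)+g$. The two concave functions in (10) therefore dominate all pairs in the time-sharing argument with $\delta=0$. This proves the first claim.

*Achievability:* By [2, Theorem 7], the minimum of

$$
\mathrm I(x_S;y_D,\hat y\,|\,x_R,U)+\mathrm I(U;y_R|x_R,U_0)
\quad\text{and}\quad
\mathrm I(x_S,x_R;y_D)-\mathrm I(\hat y;y_R|x_S,x_R,U,y_D) \tag{32}
$$

is achievable for any $p(u_0)p(u|u_0)p(x_S|u)p(x_R|u_0)p(\hat y|x_R,y_R,u)$ that satisfies

$$
\mathrm I(\hat y;y_R|y_D,x_R,U)\le\mathrm I(x_R;y_D|U_0). \tag{33}
$$

Gaussian signals are admissible by the usual discretization [3], and time sharing is obtained by applying the result to blocks of independent letters. The choice $U_0=x_R$ with constant $\hat y$ gives the PDF pairs.

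At the noncoherent optimizer, we can instead take $U_0$ constant. We may assume that $H_{DR}R^\star_{22}\ne0$, as $R_{22}^\star$ could otherwise be changed without loss. The right side of (33) is then positive. Let

$$
\hat y=u^H(I-Q^HQ)^{-1/2}y_R+\zeta,
$$

where $\zeta$ is independent Gaussian noise of variance $(1-\sigma)/\sigma$ with $\sigma<1$. Given $(y_D,x_R)$, this is equivalent to observing $u^H\tilde H_Rx_S$ in noise of variance $1/\sigma$ that is independent of $\eta_D$. We take $C_v$ optimal for $G_D'$ and let $U$ be the decoded part of $x_S$. Then (32) becomes (29) with $\delta=-\log(1-\sigma)$.

Each condition in (28) allows $\mu g>(1-\mu)\delta$. For the first, use (31) with $\sigma=\mu$, or with any $\sigma\in(1/\theta,1)$ if $\mu=1$. For the second, use (30) with a small $\sigma$.

We apply the resulting convex combination during a small fraction of the time. For the remaining time, we use the noncoherent optimizer with constant $U_0$ and $\hat y$. Both terms in (32) then still exceed $R_{\rm PDF}$, and (33) holds if the fraction is small enough. ∎

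*Remark 4.* In the noncoherent case, PDF is thus optimal for $\mu\theta\le1$ and suboptimal for $\mu\theta\ge e/\gamma$. For $\mu=1$, the two theorems leave no gap: PDF achieves the capacity if and only if $\theta(Q)=1$.

## VI. Examples

### A. Capacity Below the Cut-Set Bound

Let all nodes have two antennas, with $H_{DS}=H_{DR}=I$, $H_{RS}=\operatorname{diag}\{\tfrac12,2\}$, $P_S=\tfrac92$, and $P_R=1$. Consider

$$
C^\star=\operatorname{diag}\{\tfrac{11}8,\tfrac{17}8\},\qquad z=x_R,\qquad R^\star_{22}=\operatorname{diag}\{\tfrac{19}{32},\tfrac{13}{32}\}.
$$

Then $\bar G=\operatorname{diag}\{1,4\}$ and $R_A^\star=R_B=2\log\frac{19}4$. For the weight $\frac13$, the gradients of $\bar L$ with respect to $C$ and $R$ are $\frac{16}{57}I$ and $\frac8{57}\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$. The KKT conditions hold with both power multipliers equal to $\frac{16}{57}$, so that this point is optimal. Stationarity with respect to shifting power between $C$ and $z$ shows that $\mu=\frac13$ is the only multiplier.

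For $Q=qI$, definition (15) gives $\theta=|2-q|^2/(3(1-|q|^2))$. By Theorem 2,

$$
R_{\rm cap}(qI)=2\log\tfrac{19}4\qquad\text{whenever }\big|q-\tfrac15\big|^2\le\tfrac{27}{50}.
$$

This disk contains the interval $[-0.53,\,0.93]$ and, in particular, the case of independent noise. By Theorem 3, the CSB is strictly larger for all $q\ne\frac12$. Moreover, $C^\star$ is unique because $\log\det(I+\bar GC)$ is strictly concave. Since $\lambda_1>1>\lambda_2$, both DF and direct transmission are strictly suboptimal.

Optimizers and multipliers depend upper semicontinuously on the channel matrices. At $Q=0$, we have $\mu\theta=\frac49$, so that the conclusions persist on an open set of channels in the model of [1]. On this set, the gap between PDF and the CSB is entirely due to the bound.

### B. Sharpness of the Radius

Fix $\mu\in(0,1)$ and $S>0$, and let $\rho^2=2/(\mu(1+S))$. Consider

$$
H_{DS}=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
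H_{RS}=\begin{bmatrix}0&\rho\end{bmatrix},\quad
H_{DR}=\begin{bmatrix}0\\1\end{bmatrix},\quad
Q=\begin{bmatrix}q\\0\end{bmatrix},
$$

with $P_S=S+\rho^{-2}$ and $P_R=1$. At $C^\star=\operatorname{diag}\{S,\rho^{-2}\}$, $z=0$, and $R^\star_{22}=1$, both rates equal $\log(2(1+S))$. For a weight $\mu'$, the KKT conditions reduce to $1/(1+S)=\mu'\rho^2/2$. Hence, this point is optimal and $\mu$ is its only multiplier.

Here, $\lambda_+=1+S$ and $\theta_1=\theta_2=1/(1-|q|^2)$. Theorems 2 and 3 show that PDF is optimal for $\mu\theta\le1$ and suboptimal for $\mu\theta>1+(1-\mu)/S$. As $S$ is arbitrary, the constant one in (27) cannot be increased for any $\mu\in(0,1)$.

## VII. Conclusion

We have shown that the PDF rate is the capacity of the Gaussian MIMO relay channel under the worst-case noise correlation, and that it remains the capacity on a ball around this correlation. The radius depends only on the multiplier of the PDF rate maximization, and no larger function of this multiplier is valid for all channels. When the innovation covariance matrix has full rank, the test only requires the generalized eigenvectors that are computed along with the PDF rate.

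For a fixed channel, the exact boundary between (27) and (28) remains open. It is also open whether a condition like (28) holds for coherent optimizers, where forwarding a quantization index costs the relay part of its beamforming gain.

## Appendix A: Proof of Proposition 2

Let $J=\operatorname{diag}\{I_{N_D},-I_{N_R}\}$. The $N_R$-dimensional subspaces on which $J$ is negative definite are exactly the graphs $\mathcal N_X=\{(Xa,a)\}$ with $X\in\mathcal B$. The $J$-orthogonal complement of $\mathcal N_X$ is $\mathcal N_X^\perp=\{(b,X^Hb)\}$. By (11) and (12), we have $Q_\star\in\mathcal M$ if and only if $\bar H\mathcal W\subseteq\mathcal N_{Q_\star}$ and $\bar H\mathcal V\subseteq\mathcal N_{Q_\star}^\perp$.

The matrix

$$
M=\begin{bmatrix}(I-QQ^H)^{-1/2}&0\\0&(I-Q^HQ)^{-1/2}\end{bmatrix}\begin{bmatrix}I&-Q\\-Q^H&I\end{bmatrix}
$$

satisfies $M^HJM=J$. Thus, $M\mathcal N_{Q_\star}=\mathcal N_X$ defines a bijection $Q_\star\mapsto X$ of $\mathcal B$. If $M(Q_\star a,a)=(Xa',a')$, then

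$$
a'=(I-Q^HQ)^{-1/2}(I-Q^HQ_\star)a,\qquad \|a'\|^2-\|Xa'\|^2=a^H(I-Q_\star^HQ_\star)a .
$$

It follows that $\vartheta(Q,Q_\star)=1/(1-\|X\|^2)$. Since the blocks of $M\bar H$ are $\tilde H_D$ and $\tilde H_R$, the condition $Q_\star\in\mathcal M$ becomes

$$
X\tilde H_Rw=\tilde H_Dw\quad(w\in\mathcal W),\qquad X^H\tilde H_Dv=\tilde H_Rv\quad(v\in\mathcal V). \tag{34}
$$

By (11), $\tilde H_D^H\tilde H_D-\tilde H_R^H\tilde H_R=\Delta$. Hence, $\tilde H_R$ is injective on $\mathcal W$, and $\tilde H_D$ is injective on $\mathcal V$. In suitable orthonormal bases, (34) prescribes one block column and one block row of $X$. They agree on their common block because $v^H\Delta w=0$, and their squared norms are $1-1/\theta_2$ and $1-1/\theta_1$.

Parrott's theorem [17] states that the minimum norm over the remaining block is the larger of the norms of this column and this row. The minimum of $\|X\|^2$ subject to (34) is therefore $1-1/\theta<1$, which proves both claims. ∎

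## Appendix B: Proof of Lemma 1

We use a Gaussian interpolation of the kind discussed in [16]. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$ and rescaling, we can work with real standard Gaussian vectors. This leaves $\vartheta=\vartheta(Q,Q_\star)$ unchanged. Let

$$
(Q_1,f_1)=(Q,\varphi),\qquad (Q_2,f_2)=(Q_\star,\psi),\qquad \Gamma_{jk}=I-Q_j^TQ_k .
$$

Assume first that $f_1$ and $f_2$ are bounded above and away from zero. No normalization of $\varphi$ is needed in this step.

With independent standard Gaussian vectors $a,b$ and $0\le t<1$, define

$$
u_j(t,\xi)=\operatorname Ef_j\big(\xi+\sqrt{1-t}\,\Gamma_{jj}^{1/2}a\big),\qquad \xi_j=\sqrt t\,a+\sqrt{1-t}\,Q_j^Tb .
$$

The $u_j$ are smooth, their derivatives are bounded locally uniformly in $t<1$, and $\partial_tu_j=-\frac12\operatorname{tr}(\Gamma_{jj}\nabla^2u_j)$. Moreover, $\frac d{dt}\operatorname E[\xi_j\xi_k^T]=\Gamma_{jk}$. Let

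$$
\Phi(t)=\operatorname E\big[\vartheta\,u_1\log u_1-u_1\log u_2\big],
$$

where $u_j$ is evaluated at $(t,\xi_j)$.

We differentiate using Gaussian integration by parts. The terms containing $\nabla^2u_j$ cancel against those containing $\partial_tu_j$. With $p_j=\nabla\log u_j$, we are left with

$$
\Phi'(t)=\tfrac12\operatorname E\Big[u_1\big(\vartheta\,p_1^T\Gamma_{11}p_1-2p_1^T\Gamma_{12}p_2+p_2^T\Gamma_{22}p_2\big)\Big].
$$

This is nonnegative, since (14) gives $|p_1^T\Gamma_{12}p_2|\le\sqrt\vartheta\,\|\Gamma_{11}^{1/2}p_1\|\,\|\Gamma_{22}^{1/2}p_2\|$. At $t=0$, we have $u_j=(T_{Q_j}f_j)(b)$, and for $t\to1$, we have $u_j\to f_j(a)$ in mean square. Hence, $\Phi(0)\le\lim_{t\to1}\Phi(t)$ is (17).

In the general case, let $f^{(k)}=\min\{\max\{f,1/k\},k\}$, and apply (17) to $\varphi^{(k)}$ and $\psi^{(l)}$. For $k\to\infty$, the left side converges because $\varphi^{(k)}\to\varphi$ in $L^1$. The first mean on the right converges by dominated convergence, and Fatou's lemma bounds the second in the required direction. Finally, we let $l\to\infty$ and use dominated convergence, noting that $|\log\psi^{(l)}|\le|\log\psi|$ and $T_{Q_\star}\psi^{(l)}\le T_{Q_\star}\psi+1/l$. ∎

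## References

[1] C. Hellings, P. Gest, T. Wiegart, and W. Utschick, "Maximizing the partial decode-and-forward rate in the Gaussian MIMO relay channel," arXiv:1911.05767, 2019.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[4] L. Gerdes, C. Hellings, L. Weiland, and W. Utschick, "The optimal input distribution for partial decode-and-forward in the MIMO relay channel," arXiv:1409.8624, 2014.

[5] X. Jin and Y.-H. Kim, "The approximate capacity of the MIMO relay channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] R. Bustin, R. Liu, H. V. Poor, and S. Shamai, "An MMSE approach to the secrecy capacity of the MIMO Gaussian wiretap channel," *EURASIP J. Wireless Commun. Netw.*, 2009.

[7] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

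[8] L. Zhang, J. Jiang, A. J. Goldsmith, and S. Cui, "Study of Gaussian relay channels with correlated noises," *IEEE Trans. Commun.*, vol. 59, 2011.

[9] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[10] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[13] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[14] W. Yu and J. M. Cioffi, "Sum capacity of Gaussian vector broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

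[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[16] M. Ledoux, "Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2116. Springer, 2014.

[17] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, vol. 30, 1978.
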